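\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[a4paper,margin=1.1in]{geometry}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\hG}{\hat{G}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\vmin}{\underline{\nu}}
\newcommand{\vmax}{\overline{\nu}}
\newcommand{\weak}{V_{\mathrm{weak}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
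\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}

\title{Certifying the convergence of Bayesian learning of high-dimensional DAG equivalence classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rapid mixing theorems for structure learning rest on assumptions about the unknown distribution. When these fail, a sampler can stay at a local mode that looks like the global one. We ask whether the data alone can prove that a given Markov equivalence class holds almost all of the posterior mass. For the Gaussian DAG posterior of Zhou and Chang with a fixed in-degree bound, we give a polynomial-time procedure that either declines or returns an upper envelope of the whole posterior. The envelope is correct whatever the data, and it yields a lower bound on the mass of the candidate, credible balls and an exact sampler. For well-conditioned, bounded-degree models with a local faithfulness margin, the certified posterior odds against the true class are $p^{2-c_2+o(1)}$ for every edge penalty $c_2\log p$ with $c_2>2$. Both the exponent and the threshold are sharp. A second certificate, for larger penalties, allows in-degree bounds of order $o(\sqrt{n/\log p})$, and needs no degree bound if $n\ge 2p$. Certification with in-degree bounds much larger than $\sqrt n$ would solve a sparse PCA problem that is believed to be hard when $p\gg n$.

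\medskip\noindent\textit{Keywords:} convergence certificate; exact sampling; Markov equivalence; positive definite completion; restricted faithfulness; sparse PCA.
\end{abstract}

\section{Introduction}

\subsection{Posterior distributions on equivalence classes}
Two directed acyclic graphs (DAGs) define the same Gaussian model exactly when they have the same skeleton and v-structures~\cite{verma}. Bayesian structure learning from $n$ observations of $p$ variables therefore leads to a posterior distribution $\pi_n$ on Markov equivalence classes. Ratios of posterior probabilities are easy to compute. The normalizing constant is a sum over super-exponentially many classes.

Zhou and Chang~\cite{zc} proved that an empirical Bayes posterior of this kind concentrates on the true class, and that their sampler RW-GES mixes in polynomial time. Their main hypothesis, the strong beta-min condition, concerns the regression coefficients of the true distribution under all $p!$ orderings. They also show what can happen without it: in one of their simulations, 11 of 20 chains never reach the true class. A user who does not know the truth cannot rely on the theorem to say whether a particular run has converged. This suggests the following question.
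\begin{quote}
Given only the data and a class $\hE$ returned by some search, can one prove in polynomial time that $\pi_n(\hE)$ is close to one?
\end{quote}
We call a computable lower bound on $\pi_n(\hE)$ a \emph{certificate} if it is valid for every data matrix and every candidate. Statistical assumptions may be used to show that a certificate is usually close to one. They may not be used to show that it is correct.

\subsection{Guarantees and diagnostics for structure learning}
Existing guarantees are of three kinds. The first kind is conditional on the true distribution. It includes the consistency of greedy equivalence search~\cite{ges,nandy}, of the PC algorithm~\cite{sgs,kalisch} and of penalized estimators~\cite{vdg,aragam}. It also includes the mixing bounds of~\cite{zc,cz}, which require unimodality on all or part of the state space. These results do not provide a bound that can be verified on a given data set.

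The second kind is exact. Dynamic programming can sum over DAGs or sample them~\cite{tian,talvitie}, and integer programming can prove that a DAG is optimal or nearly so~\cite{bartlett,kucuk}. These methods take exponential time or have no polynomial time guarantee, and score maximization is NP-hard in general~\cite{npc}. Recently, Wu et al.~\cite{wu} certified individual adjacencies and colliders through score margins, using exact search or, for edge-additive scores, a conservative linear program. Their certificates do not bound posterior mass.

The third kind consists of diagnostics, such as comparisons between independent runs~\cite{nikzad}. These can reveal a failure but cannot prove convergence, which is computationally hard to decide for general Markov chains~\cite{bbm}.

What we seek is, in the terminology of Bandeira~\cite{bandeira}, a probably certifiably correct algorithm, applied to a posterior sum instead of an optimum. To our knowledge, none has been given for structure learning. We build on two ideas from constraint-based learning. Adjacency and orientation faithfulness~\cite{ramsey,uhler} suffice to make a DAG the sparsest representation of a distribution~\cite{raskutti}, and some failures of faithfulness can be detected~\cite{zhang}. The new difficulty is to bound how much each competing class can gain by fitting noise, and then to sum these bounds without listing the competitors.

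\subsection{Overview of the paper}
In Section~\ref{sec:env}, we describe each class by a set of nodes at which it disputes the candidate. If the posterior odds are bounded by a product over these nodes, then certificates, credible balls and exact sampling follow (Theorem~\ref{th:env}).

Section~\ref{sec:cert} constructs such a bound from the data (Theorem~\ref{th:cert}). The key step, Lemma~\ref{lm:transplant}, transplants the sample covariances near the disputed nodes into the fitted model. Sections~\ref{sec:env} and~\ref{sec:cert} make no distributional assumption.

In Section~\ref{sec:high}, we show that the certificate is asymptotically sharp (Theorem~\ref{th:sharp} and Corollary~\ref{co:sharp}). The true DAG has bounded degree and may be connected, and the strong beta-min condition is not needed. If faithfulness fails at some nodes, we still certify a ball whose radius is proportional to their number. Corollary~\ref{co:alg} gives a polynomial-time procedure for exact posterior sampling that verifies its own validity.

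Section~\ref{sec:large} treats large degree bounds. There the posterior concentrates once $n\gg \din\log p$, where $\din$ is the in-degree bound, but our certificate needs $n\gg \din^2\log p$ or $n\ge2p$ (Theorem~\ref{th:large}). Theorem~\ref{th:hard} gives evidence that the quadratic dependence is unavoidable. Section~\ref{sec:disc} discusses limitations. The proofs are in the supplement.

\section{Product envelopes for the posterior distribution}\label{sec:env}

\subsection{Notation and posterior distributions}
All DAGs have node set $[p]=\{1,\dots,p\}$. We write $\Pa_j(G)$ for the parent set of $j$ and $|G|$ for the number of edges. For a symmetric matrix $\Sigma$, let $\Sigma_S$ be the principal submatrix indexed by $S$, and put
\[
\Sigma_{ij|S}=\Sigma_{ij}-\Sigma_{iS}\Sigma_S^{-1}\Sigma_{Sj},\qquad
\Sigma_{j|S}=\Sigma_{jj|S},\qquad
\rho_{ij|S}(\Sigma)=\Sigma_{ij|S}/(\Sigma_{i|S}\Sigma_{j|S})^{1/2}.
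\]
The entrywise maximum, Frobenius and operator norms are $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|_\op$. Running times count operations on real numbers, with $O(p^3)$ charged for an eigenvalue computation.

Fix $1\le\din\le\dmax\le p-1$. Let $\cC$ be the set of equivalence classes of DAGs with maximum in-degree at most $\din$ and maximum degree at most $\dmax$. Both quantities are constant on a class (see Supplement~\ref{pf:struct}). Let $X$ be an $n\times p$ data matrix in which any $\din+1$ columns are linearly independent, and let $\hS=X^\top X/n$. For $\cE\in\cC$ and any $G\in\cE$, define
\begin{equation}\label{eq:post}
\pi_n(\cE)\propto\exp\Big\{-\lambda|G|-\frac N2F_G(\hS)\Big\},\qquad F_G(\Sigma)=\sum_{j}\log\Sigma_{j|\Pa_j(G)},
\end{equation}
where $\lambda\ge0$ and $N>0$. The posterior of~\cite{zc} has this form, with $N=\alpha n+\kappa$ and $\lambda=c_2\log p+\log(c_1\sqrt{1+\alpha/\gamma})$ in their notation. Their state space is a subset of $\cC$ when $\dmax$ is the sum of their two degree bounds. Our upper bounds on posterior odds and tail probabilities remain valid on any subset of $\cC$ that contains the candidate.

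Given a skeleton and v-structures, the algorithm of Dor and Tarsi~\cite{dor} finds in polynomial time a DAG that has them, if one exists. Breaking ties by node label, we obtain a \emph{representative} DAG and a topological ordering for each class.

Fix a candidate $\hE\in\cC$, with representative $\hG$ of maximum degree $d$. Let $\Ad_j$ be the set of nodes adjacent to $j$ in $\hG$. Let $B_k(S)$ be the set of nodes within distance $k$ of $S$ in the skeleton of $\hG$. Finally, let $x_j(S)=|S\setminus\Ad_j|$.

\subsection{Disputed nodes}
We use only those dependence relations of $\hG$ that are carried by paths of length one or two.

\begin{definition}
Let $i\ne j$, $S\subseteq[p]\setminus\{i,j\}$ and $|S|\le\din$. The triple $(i,j,S)$ is \emph{visible} if $i\in\Ad_j$, or if there is $k\in\Ad_i\cap\Ad_j$ such that one of the following holds:
\begin{enumerate}
\item $k\in S$ and $\hG$ contains $i\to k\leftarrow j$;
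\item $k\notin S$ and $\hG$ does not contain $i\to k\leftarrow j$.
\end{enumerate}
\end{definition}

\begin{definition}
Let $\cE\in\cC$ have representative $G$. Node $j$ is \emph{deficient} if $(i,j,\Pa_j(G))$ is visible for some $i\notin\Pa_j(G)$ that precedes $j$ in the ordering of $G$. Node $j$ is \emph{disputed} if it is deficient or $x_j(\Pa_j(G))\ge1$. Write $J=J(\cE)$ and $D=D(\cE)$ for the sets of deficient and disputed nodes, and let $\partial D=B_1(D)\setminus D$.
\end{definition}

\begin{example}
Let $\hG$ consist of $1\to3\leftarrow2$ and $3\to4\to\dots\to p$. Let $G$ consist of $p\to p-1\to\dots\to1$ and $3\to1$. Every node has different parents in the two DAGs, so a nodewise comparison of scores would collect $p$ noise terms. If $G$ is taken as the representative of its class, however, only node $1$ is disputed.
\end{example}

\begin{lemma}\label{lm:struct}
Let $\cE\in\cC$ have representative $G$. Write $S_j=\Pa_j(G)$ and $\hat S_j=\Pa_j(\hG)$.
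\begin{enumerate}
\item The subgraphs of $G$ and $\hG$ induced on $[p]\setminus D$ are Markov equivalent. Moreover, $D=\emptyset$ if and only if $\cE=\hE$.
\item $|G|-|\hG|\ge\sum_{j\in D}x_j(S_j)-d|J|$.
\item Let $\Sigma$ be positive definite or equal to $\hS$, and let $f_j(S)=\log\Sigma_{j|S}$. Then $\Phi(\Sigma):=F_G(\Sigma)-F_{\hG}(\Sigma)$ equals
\[
\sum_{j\in D}\{f_j(S_j)-f_j(\hat S_j)\}+\sum_{k\in\partial D}\{f_k(S_k)-f_k(S_k\setminus D)-f_k(\hat S_k)+f_k(\hat S_k\setminus D)\}.
\]
\item There are strings $z_j\in\{0,1\}^{d^2}$, $j\in D$, such that the \emph{code} $(D,(S_j,z_j)_{j\in D})$ determines $\cE$. Encoding and decoding take polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
See Supplement~\ref{pf:struct}.
\end{proof}

\subsection{Certificates and exact sampling}
Below, $S$ ranges over the subsets of $[p]\setminus\{j\}$ of size at most $\din$.

\begin{definition}
Nonnegative weights $b_j(S)$ form an \emph{envelope} at $\hE$ if, for every $\cE\in\cC$ with representative $G$,
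\begin{equation}\label{eq:env}
\frac{\pi_n(\cE)}{\pi_n(\hE)}\le\prod_{j\in D(\cE)}b_j(\Pa_j(G)).
\end{equation}
We then put $\mu_j=2^{d^2}\sum_Sb_j(S)$, $M(t)=\prod_j(1+t\mu_j)$ and $M=M(1)$.
\end{definition}

Let $\dist(\cE,\hE)$ be the least number of nodes whose removal makes the two representatives Markov equivalent.

\begin{theorem}\label{th:env}
Any envelope at $\hE$ has the following properties.
\begin{enumerate}
\item $\pi_n(\hE)\ge1/M$. Hence any Markov chain with stationary distribution $\pi_n$, started at $\hE$, is within total variation distance $1-1/M$ of $\pi_n$ at all times.
\item $\pi_n\{\cE\colon\dist(\cE,\hE)\ge k\}\le t^{-k}M(t)$ for all $t\ge1$ and $k\ge0$.
\item A rejection sampler draws exactly from $\pi_n$ in at most $M$ trials on average. Each trial takes polynomial time, provided that each $b_j$ can be evaluated, summed and sampled from in polynomial time.
\end{enumerate}
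\end{theorem}
\begin{proof}
See Supplement~\ref{pf:env}.
\end{proof}

\section{An envelope computed from the data}\label{sec:cert}

\subsection{The fitted model and a transplant inequality}
Regress each column $X_j$ on its parents in $\hG$. Let $\hat\beta_j\in\mathbb R^p$ be the coefficient vector, padded with zeros, and let $\hat\omega_j=\hS_{j|\Pa_j(\hG)}$. Let $A$ be the matrix with columns $a_j=\hat\omega_j^{-1/2}(e_j-\hat\beta_j)$, where $e_j$ is the $j$-th coordinate vector. Define
\[
K=AA^\top,\qquad\tS=K^{-1},\qquad\Delta=\hS-\tS,\qquad\eta=\|\Delta\|_{\max},\qquad R=A^\top\Delta A.
\]
Thus $\tS$ is the maximum likelihood estimate under $\hG$, and $\bI+R$ is the sample correlation matrix of the residuals. Let $\vmin$ and $\vmax$ be the extreme eigenvalues of $\tS$. Define the observed margin
\[
\hat\delta_j(S)=\min\{|\rho_{ij|S}(\hS)|\colon(i,j,S)\text{ is visible}\},
\]
with $\hat\delta_j(S)=1$ if there is no such $i$.

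No DAG fits better than the saturated model. Applied to $\hS$, this fact is useless when $p>n$. By Lemma~\ref{lm:struct}(iii), however, the comparison of $G$ with $\hG$ involves only the entries of $\hS$ near disputed nodes and their parents. We may change all other entries before applying it.

\begin{lemma}\label{lm:transplant}
In the setting of Lemma~\ref{lm:struct}, let $W_j=S_j\cup B_2(j)$ and $\cW=\bigcup_{j\in D}W_j\times W_j$. Let $\Sigma'$ be any positive definite matrix that agrees with $\hS$ on $\cW$, and put $E=A^\top\Sigma'A-\bI$. Then
\[
\Phi(\hS)\ge-\sum_{j\in J}\log\{1-\hat\delta_j(S_j)^2\}-\{\tr E-\log\det(\bI+E)\}.
\]
\end{lemma}
\begin{proof}
See Supplement~\ref{pf:transplant}.
\end{proof}

The last term is twice the Kullback--Leibler divergence of $N_p(0,\Sigma')$ from $N_p(0,\tS)$. So a competitor gains at most the cost of transplanting the relevant sample covariances into the fitted model, and it loses a computable amount at each deficient node.

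\subsection{Construction of the envelope}
We need a transplant whose cost is a sum of local terms. To build one, we approximate $K^{-1}$ by a polynomial in the sparse matrix $K$, a device due to Demko, Moss and Smith~\cite{demko}. For an integer $r\ge1$, let
\[
T=(\bI-\vmin K)^r,\qquad\Delta'=\Delta-(\bI-T)\Delta(\bI-T),\qquad\eta_r=\|\Delta'\|_{\max}.
\]
Put $m=\max_j|B_{2r+1}(j)|$, $w=\din+d^2+1$ and $U_j(S)=B_{2r+1}(S\cup\{j\})$. Define
\begin{align*}
\zeta&=m^2(\din+1)(\dmax+1)\big(\|R\|_{\max}+\eta_r/\vmin\big),\\
\chi_j(S)&=\frac1{2(1-\zeta)}\Big\{\Big(1+\frac1r\Big)\|R_{U_j(S)}\|_F^2+(1+r)\frac{w^2\eta_r^2}{\vmin^2}\Big\}.
\end{align*}

\begin{theorem}\label{th:cert}
For every data matrix, candidate and $r$ such that $\zeta<1$, the weights
\begin{equation}\label{eq:b}
b_j(S)=e^{N\chi_j(S)/2-\lambda x_j(S)}\Big[\mathbf 1\{x_j(S)\ge1\}+e^{\lambda d}\{1-\hat\delta_j(S)^2\}^{N/2}\Big]
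\end{equation}
form an envelope at $\hE$. For fixed $\din$, they can be computed in $O(np^2+rp^3+m^2p^{\din+1})$ operations.
\end{theorem}
\begin{proof}
See Supplement~\ref{pf:cert}.
\end{proof}

\begin{remark}
The theorem is deterministic, so the candidate and $r$ may be chosen after looking at the data. In particular, one may stop RW-GES as soon as the current state has $M$ close to one.
\end{remark}

\begin{example}
In Example 4 of~\cite{zc}, RW-GES is trapped at $1\to2\leftarrow3$, while the data satisfy $\rho_{13|2}(\hS)=0$. For this candidate the triple $(1,3,\{2\})$ is visible, so $\hat\delta_3(\{2\})=0$. Either $\zeta\ge1$ or $b_3(\{2\})\ge e^{2\lambda}$, and the trap is not certified.
\end{example}

\section{High-dimensional behavior of the certificate}\label{sec:high}

\subsection{High-dimensional setup}
Let $p=p(n)\to\infty$. ``With high probability'' means with probability tending to one, and constants do not depend on $n$. We assume the following.
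\begin{enumerate}[label=(A\arabic*)]
\item The rows of $X$ are i.i.d.\ $N_p(0,\Sigma^*)$. This distribution is Markovian with respect to the representative $G^*$ of a class $\cE^*\in\cC$. The maximum degree $d$ of $G^*$ is bounded, and the eigenvalues of $\Sigma^*$ lie in $[1/C_0,C_0]$ for a constant $C_0$.
\item $\log p=o(n)$ and $N\le n$.
\item $\din$ is fixed, $\dmax^2\log p=o(n)$, and $\lambda=\{c_2+o(1)\}\log p$ for a constant $c_2>1$.
\end{enumerate}
We take $\hE=\cE^*$ as the candidate; Corollary~\ref{co:alg} shows how to find it. Define the \emph{local margin}
\[
\delta^*_j=\min\{|\rho_{ij|S}(\Sigma^*)|\colon(i,j,S)\text{ is visible}\},
\]
where the minimum is over $i$ and $S$, and $\delta_j^*=1$ if there is no such triple.

\begin{remark}
A lower bound on all $\delta_j^*$ is implied by restricted strong faithfulness~\cite{uhler}, since visible triples are d-connected. For faithful distributions it is also implied by the strong beta-min condition. Indeed, $|\rho_{ij|S}(\Sigma^*)|$ is within a factor $C_0$ of the absolute value of the coefficient of $i$ in the regression of $j$ on $S\cup\{i\}$.
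\end{remark}

\begin{example}
Let $\Sigma^*_{ij}=\theta^{|i-j|}$ with $0<\theta<1$ fixed, so that $G^*$ is a path. The regression coefficient of node $p$ on node $1$ is $\theta^{p-1}$, so the strong beta-min condition requires $n$ to be exponential in $p$. For a visible triple, the off-diagonal entry of the conditional precision matrix of $(i,j)$ does not depend on $S$, and the diagonal entries increase with $S$. Conditioning on all nodes outside the interval from $i$ to $j$ gives $\delta_j^*\ge\theta^2/(1+\theta^2+\theta^4)$ for every $j$ and $p$.
\end{example}

\subsection{Sharp certification results}
For a constant $C_1$, let $\weak=\{j\colon N(\delta_j^*)^2<C_1\log p\}$. The next theorem does not assume faithfulness.

\begin{theorem}\label{th:sharp}
Suppose (A1)--(A3) hold and $C_1$ is sufficiently large. For each $\epsilon>0$ there is $r_0$ such that, for any fixed $r\ge r_0$, with high probability $\zeta<1$ and the envelope~\eqref{eq:b} at $\cE^*$ satisfies
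\[
\sum_{j\notin\weak}\mu_j\le p^{2-c_2+\epsilon},\qquad\max_j\mu_j\le p^{1+c_2d+\epsilon}.
\]
\end{theorem}
\begin{proof}
See Supplement~\ref{pf:sharp}.
\end{proof}

\begin{corollary}\label{co:sharp}
In the setting of Theorem~\ref{th:sharp}, the following hold with high probability when $r$ is a sufficiently large constant.
\begin{enumerate}
\item If $c_2>2$ and $\weak=\emptyset$, then $1/\pi_n(\cE^*)-1\le M-1\le p^{2-c_2+\epsilon}$.
\item If $d<\din$, then $1/\pi_n(\cE^*)-1\ge p^{2-c_2-\epsilon}$. In particular, $\pi_n(\cE^*)\to0$ if $c_2<2$.
\item If $c_2>2$, then Theorem~\ref{th:env}(ii) certifies posterior mass $1-o(1)$ within distance $C_2|\weak|$ of $\cE^*$, for a constant $C_2$.
\item If $c_2\le2$ and $\weak=\emptyset$, it certifies mass $1-o(1)$ within distance $3p^{2-c_2+\epsilon}$ of $\cE^*$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{co:alg}
For each fixed $\din$, there is a polynomial-time algorithm with input $(X,\lambda,N,\dmax)$ and the following properties.
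\begin{enumerate}
\item On every input, it either declines or returns a class and an envelope with $M<2$. In the latter case the class is the unique posterior mode, and exact draws from $\pi_n$ take polynomial expected time.
\item Suppose (A1)--(A3) hold, $c_2>2$, and $\weak=\emptyset$ with $C_1$ sufficiently large. For each $\epsilon>0$, with high probability it returns $\cE^*$ and $M\le1+p^{2-c_2+\epsilon}$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proofs]
See Supplement~\ref{pf:cor}.
\end{proof}

\begin{remark}
Parts (i) and (ii) of Corollary~\ref{co:sharp} show that the certified odds have the same exponent as the true odds. Under a local margin, concentration and its efficient certification therefore have the same threshold, $c_2=2$. For comparison, the consistency and mixing theorems of~\cite{zc} assume $c_2>(\alpha+1)(4\din+6)$. Their simulations use $1.3\le c_2\le2$, which is in the range of part (iv).
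\end{remark}

\section{Certification with large degree bounds}\label{sec:large}

\subsection{A certificate that does not enumerate parent sets}
The cost of~\eqref{eq:b} is exponential in $\din$. With a larger penalty, this dependence can be removed. Let $q=1-\vmin/\vmax$ and
\[
\delta_r=\Big[\vmax^{-1}\min\big\{|\tS_{ij|S}|\colon(i,j,S)\text{ is visible},\ S\subseteq B_{2r}(j)\big\}-2q^r\Big]_+,
\]
with $\delta_r=1$ if $\hG$ is empty. For fixed $d$ and $r$, the minimum has $O(p)$ terms. Call $\phi>0$ \emph{admissible} if it is a lower bound on the eigenvalues of all principal submatrices of $\hS$ and $\tS$ of order at most $\din+1$. If it is positive, the computable number
\[
\phi_0=\min\big[\vmin,\ \max\{\lambda_{\min}(\hS),\ \vmin-(\din+1)\eta\}\big]
\]
is admissible.

\begin{theorem}\label{th:large}
Let $\din$ and $\dmax$ be arbitrary.
\begin{enumerate}
\item For any data matrix and candidate, suppose that an admissible $\phi$ satisfies
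\begin{equation}\label{eq:window}
3\log p+\frac{2(d+1)^2N\eta}{\phi}\le\lambda\le\frac{N\delta_r^2}{2(d+1)}.
\end{equation}
Then $b_j(S)=p^{-3\max\{x_j(S),1\}}$ is an envelope, and $\log M\le2^{d^2+d+1}/p$.
\item Suppose (A1) and (A2) hold and $\min_j\delta_j^*$ is bounded away from zero. There are constants $r$ and $C_3$ such that the following holds when $C_3\sqrt{n\log p}\le\lambda\le N/C_3$. If $\din^2\log p=o(n)$ or $n\ge2p$, then with high probability~\eqref{eq:window} holds at $\cE^*$ with $\phi=\phi_0$. If only $\din\log p=o(n)$, then with high probability it holds for some admissible $\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Supplement~\ref{pf:large}.
\end{proof}

\begin{remark}
For fixed $d$ and $r$, checking~\eqref{eq:window} with $\phi_0$ takes $O(np^2+p^3)$ operations. The envelope depends on $S$ only through $x_j(S)$, so exact sampling also takes polynomial time. If $n\ge2p$, one may take $\din=\dmax=p-1$, and the candidate is then certified against all DAGs on $p$ nodes.
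\end{remark}

\subsection{A unimodal posterior that appears hard to certify}
In the last case of Theorem~\ref{th:large}, the posterior concentrates, but we cannot compute a suitable $\phi$. This difficulty is present even when the variables are independent. Let $\cE_0$ be the class of the empty DAG.

\begin{theorem}\label{th:hard}
Suppose $\din\log p=o(n)$, $N\le n$, and $\lambda\ge C_4\log p$ for a sufficiently large constant $C_4$.
\begin{enumerate}
\item If $\Sigma^*=\bI$, then with high probability every DAG in a class of $\cC\setminus\{\cE_0\}$ has an edge whose deletion multiplies the posterior probability by at least $p^3$, and $\pi_n(\cE_0)\ge e^{-1/p}$. If also $\din^2\log p=o(n)$, this can be certified in polynomial time with high probability.
\item Consider any procedure that accepts only when $\pi_n(\cE_0)>1/2$. Let $2\le k\le\din+1$, and let $v$ have $k$ nonzero entries, each equal to $\pm k^{-1/2}$. The procedure rejects with high probability if the rows of $X$ are i.i.d.\ centered normal with covariance
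\[
\bI-(1-\sigma^2)vv^\top,\qquad0<\sigma^2\le e^{-2\lambda k/N}/(4k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Supplement~\ref{pf:hard}.
\end{proof}

\begin{remark}\label{rm:hard}
Take $k=\din$, $N\asymp n$ and $\lambda\asymp\log p$, so that $\sigma^2=1/(8k)$ is allowed. A certificate that succeeds under $\Sigma^*=\bI$ is then a consistent test for sparse PCA with a negative spike. For $\sigma^2$ of order $1/k$, no such test is believed to run in polynomial time when $n\le\min(p,k^2)^{1-\epsilon}$; see~\cite{buhai,kelner} for supporting low-degree lower bounds. Those papers use this problem to give evidence of hardness for sparse regression, and part (ii) adapts their idea. Under this unproved hypothesis, the exponent of $\din$ in the sample size needed for certification cannot be lowered, although greedy search finds the mode from every starting point.
\end{remark}

\section{Discussion}\label{sec:disc}
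A certificate separates finding the mode from knowing that it has been found. The search can be RW-GES or any heuristic, and the posterior may have other local modes. The check uses two quantities with direct interpretations: the residual correlations of the fitted DAG, and partial correlations between nodes at distance at most two.

The results have several limitations. The constants, especially in the condition $\zeta<1$, are large. We have not tested the certificates numerically and do not claim that they are informative at moderate sample sizes. The high-probability statements assume that the true degree and the condition number are bounded, whereas~\cite{zc} allows both to grow. The sharp threshold is proved only for fixed $\din$ and $\dmax=o(\sqrt{n/\log p})$, and outside this range we use a larger penalty. Finally, Corollary~\ref{co:sharp}(iii) concerns the ball centered at the true class, and we have not shown how to find an equally good center efficiently when $\weak$ is nonempty.

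\section*{Supplementary material}
Parts A to D contain the proofs for Sections~\ref{sec:env} to~\ref{sec:large}, in order.

\appendix
\section{Proofs for Section~\ref{sec:env}}

\subsection{Proof of Lemma~\ref{lm:struct}}\label{pf:struct}
An edge $i\to j$ is covered if $\Pa_i=S$ and $\Pa_j=S\cup\{i\}$ for some $S$. Any two Markov equivalent DAGs are connected by a sequence of covered edge reversals~\cite{chick95}. Such a reversal exchanges the in-degrees of $i$ and $j$. It also preserves the sum of their two terms in $F_G$, which is $\log\det\Sigma_{S\cup\{i,j\}}-\log\det\Sigma_S$. Hence the maximum in-degree and $F_G$ are constant on a class. Only determinants of order at most $\din+1$ occur, so this also applies to $\hS$.

(i) If $i$ precedes $j$ and $k$ is adjacent to both in $G$, then
\begin{equation}\label{eq:coll}
G\text{ contains }i\to k\leftarrow j\quad\Longleftrightarrow\quad k\notin S_j.
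\end{equation}
Indeed, if $k\notin S_j$, then $k$ follows $j$ and hence follows $i$.

Take $i,j\notin D$ with $i$ preceding $j$. If they are adjacent in $G$, then $i\in S_j\subseteq\Ad_j$. If they are adjacent in $\hG$ but not in $G$, then $(i,j,S_j)$ is visible and $j\in J$, a contradiction. So the induced skeletons agree. Now suppose $i$ and $j$ are nonadjacent and have a common neighbor $k\notin D$. The triple $(i,j,S_j)$ is not visible, so $\hG$ contains $i\to k\leftarrow j$ exactly when $k\notin S_j$. By~\eqref{eq:coll}, the induced v-structures agree.

In particular, $D=\emptyset$ implies $\cE=\hE$. Conversely, if $G=\hG$, then every $x_j(S_j)$ is zero, and~\eqref{eq:coll} shows that no node is deficient.

(ii) Exactly $\sum_{j\in D}x_j(S_j)$ pairs are adjacent in $G$ but not in $\hG$. If a pair is adjacent in $\hG$ but not in $G$, its later node lies in $J$. There are at most $d|J|$ such pairs.

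(iii) By (i), the two induced subgraphs have the same value of $F$, that is,
\[
\sum_{k\notin D}\{f_k(S_k\setminus D)-f_k(\hat S_k\setminus D)\}=0.
\]
Subtract this from the definition of $\Phi$. If $k\notin D\cup\partial D$, then $S_k$ and $\hat S_k$ are subsets of $\Ad_k$, which is disjoint from $D$. The terms of such $k$ cancel.

(iv) Let $z_j$ list the sets $S_k\cap\Ad_k$ for $k\in\Ad_j$, padded with zeros to length $d^2$. Since $S_k\subseteq\Ad_k$ for $k\notin D$, the code gives the parent sets of all nodes in $D\cup\partial D$. Every edge of $G$ that meets $D$ has its head in this set. Every v-structure that meets $D$ has its collider in this set. The remaining adjacencies and v-structures are those of $\hG$ on $[p]\setminus D$, by (i). So the code gives the skeleton and then the v-structures of $G$. \qed

\subsection{Proof of Theorem~\ref{th:env}}\label{pf:env}
Give each array $(D,(S_j,z_j)_{j\in D})$ the weight $\prod_{j\in D}t\,b_j(S_j)$, whether or not it is the code of a class. The total weight is $M(t)$. Distinct classes have distinct codes, so~\eqref{eq:env} gives
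\[
\sum_{\cE\in\cC}t^{|D(\cE)|}\pi_n(\cE)\le\pi_n(\hE)M(t).
\]
Taking $t=1$ proves $\pi_n(\hE)\ge1/M$. The point mass at $\hE$ is at distance $1-\pi_n(\hE)$ from $\pi_n$, and the distance to stationarity does not increase with time. This proves (i). Part (ii) follows from Markov's inequality, since $\dist(\cE,\hE)\le|D(\cE)|$ by Lemma~\ref{lm:struct}(i).

For (iii), draw an array independently across nodes. Node $j$ is left out with probability $1/(1+\mu_j)$, and receives the label $(S,z)$ with probability $b_j(S)/(1+\mu_j)$. Run the decoder, and reject unless it yields a class $\cE\in\cC$ whose code is the array drawn. Otherwise, accept with probability equal to the left side of~\eqref{eq:env} divided by the right side. A trial returns $\cE$ with probability $\pi_n(\cE)/\{M\pi_n(\hE)\}$. So the accepted class has law $\pi_n$, and the expected number of trials is $M\pi_n(\hE)\le M$. \qed

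\section{Proofs for Section~\ref{sec:cert}}

\subsection{Proof of Lemma~\ref{lm:transplant}}\label{pf:transplant}
For each $j\in J$, choose a node $i_j$ that makes $j$ deficient. Let $\Sigma$ be any positive definite matrix and $E=A^\top\Sigma A-\bI$. We claim that
\begin{equation}\label{eq:basic}
\Phi(\Sigma)\ge-\sum_{j\in J}\log\{1-\rho_{i_jj|S_j}(\Sigma)^2\}-\{\tr E-\log\det(\bI+E)\}.
\end{equation}

Let $P_j$ be the set of predecessors of $j$ in the ordering of $G$, so that $\log\det\Sigma=\sum_j\log\Sigma_{j|P_j}$. Conditioning reduces variances. Hence $\Sigma_{j|P_j}\le\Sigma_{j|S_j}$ for all $j$, and for $j\in J$,
\[
\Sigma_{j|P_j}\le\Sigma_{j|S_j\cup\{i_j\}}=\Sigma_{j|S_j}\{1-\rho_{i_jj|S_j}(\Sigma)^2\}.
\]
It follows that $F_G(\Sigma)\ge\log\det\Sigma-\sum_{j\in J}\log\{1-\rho_{i_jj|S_j}(\Sigma)^2\}$.

A conditional variance is the least mean squared error of a linear predictor, so $\Sigma_{j|\hat S_j}\le\hat\omega_j\,a_j^\top\Sigma a_j$. The matrix $A$ is triangular up to a permutation, so $\sum_j\log\hat\omega_j=\log\det\tS$. Using $\log y\le y-1$, we obtain $F_{\hG}(\Sigma)\le\log\det\tS+\tr E$. Since $\log\det\Sigma-\log\det\tS=\log\det(\bI+E)$, inequality~\eqref{eq:basic} follows.

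Apply it to $\Sigma'$. In Lemma~\ref{lm:struct}(iii), the terms of $j\in D$ involve only nodes of $W_j$. The terms of $k\in\partial D$ involve only nodes of $B_1(k)$, which is contained in $W_j$ for any $j\in D\cap\Ad_k$. Hence $\Phi(\Sigma')=\Phi(\hS)$. Also $S_j\cup\{i_j,j\}\subseteq W_j$, so $|\rho_{i_jj|S_j}(\Sigma')|=|\rho_{i_jj|S_j}(\hS)|\ge\hat\delta_j(S_j)$. \qed

\subsection{Proof of Theorem~\ref{th:cert}}\label{pf:cert}
Fix $\cE\in\cC$, and let $U_j=U_j(S_j)$ and $\cU=\bigcup_{j\in D}U_j\times U_j$. Write $R[\cU]$ for $R$ with all entries outside $\cU$ set to zero, and define $\Delta'[\cW]$ in the same way.

\paragraph{The transplant.} Say that a matrix has range $k$ if its $(a,b)$ entry vanishes whenever $b\notin B_k(a)$. Then $A$ has range $1$ and $K$ has range $2$. Let
\[
P=\vmin\sum_{l=0}^{r-1}(\bI-\vmin K)^l=\tS(\bI-T),\qquad Y=PA.
\]
The eigenvalues of $\bI-\vmin K$ lie in $[0,1)$, so $0\preceq P\preceq\tS$. The matrix $Y$ has range $2r-1$, and $YRY^\top=PK\Delta KP=\Delta-\Delta'$. Define
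\[
\Sigma'=\tS+Y\,R[\cU]\,Y^\top+\Delta'[\cW].
\]
If $a,b\in W_j$, then rows $a$ and $b$ of $Y$ are supported in $B_{2r-1}(W_j)\subseteq U_j$. The $(a,b)$ entry of $YR[\cU]Y^\top$ is therefore $\Delta_{ab}-\Delta'_{ab}$. So $\Sigma'$ agrees with $\hS$ on $\cW$.

\paragraph{Its cost.} Let $Q=A^\top PA$, so that $0\preceq Q\preceq A^\top\tS A=\bI$. Then
\[
E=A^\top\Sigma'A-\bI=Q\,R[\cU]\,Q+A^\top\Delta'[\cW]A.
\]
Since $\|A\|_\op^2=1/\vmin$, we have
\begin{equation}\label{eq:E}
\|E\|\le\|R[\cU]\|+\|\Delta'[\cW]\|/\vmin
\end{equation}
in both the operator and the Frobenius norm.

A node $a$ belongs to $U_j$ only if $B_{2r+1}(a)$ contains $j$ or a parent of $j$ in $G$. This happens for at most $m(\dmax+1)$ nodes $j$, and $|U_j|\le m(\din+1)$. So each row of $\cU$, and of $\cW\subseteq\cU$, has at most $m^2(\din+1)(\dmax+1)$ entries. The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence $\|E\|_\op\le\zeta<1$, and $\Sigma'$ is positive definite.

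For $|y|\le\zeta$, we have $y-\log(1+y)\le y^2/\{2(1-\zeta)\}$. Apply this to the eigenvalues of $E$. Then use~\eqref{eq:E}, the inequality $(y+z)^2\le(1+1/r)y^2+(1+r)z^2$, and $|W_j|\le w$. This gives
\[
\tr E-\log\det(\bI+E)\le\frac{\|E\|_F^2}{2(1-\zeta)}\le\sum_{j\in D}\chi_j(S_j).
\]

\paragraph{The envelope.} By~\eqref{eq:post}, Lemma~\ref{lm:struct}(ii) and Lemma~\ref{lm:transplant},
\[
\frac{\pi_n(\cE)}{\pi_n(\hE)}\le\prod_{j\in D}e^{N\chi_j(S_j)/2-\lambda x_j(S_j)}\prod_{j\in J}e^{\lambda d}\{1-\hat\delta_j(S_j)^2\}^{N/2}.
\]
Every $j\in D\setminus J$ has $x_j(S_j)\ge1$, so~\eqref{eq:env} holds. The matrices take $O(np^2+rp^3)$ operations to form. Each of the $O(p^{\din+1})$ weights takes $O(m^2)$ more. \qed

\section{Proofs for Section~\ref{sec:high}}

\subsection{Auxiliary lemmas}
Throughout this part, $\hG=G^*$, $\tau=\sqrt{(\log p)/n}$ and $q_0=1-1/(2C_0^2)$. The letter $C$ denotes constants that do not depend on $r$.

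\begin{lemma}\label{lm:conc}
Suppose (A1) and (A2) hold, and fix $r$. With high probability, each of $\|\hS-\Sigma^*\|_{\max}$, $\|\tS-\Sigma^*\|_\op$, $\eta$ and $\|R\|_{\max}$ is at most $C\tau$, and $\eta_r\le Cq_0^r\tau$.
\end{lemma}
\begin{proof}
Let $K^*=(\Sigma^*)^{-1}$ and $T^*=(\bI-\lambda_{\min}(\Sigma^*)K^*)^r$, so that $\|T^*\|_\op\le q_0^r$. For fixed vectors $u$ and $v$, Bernstein's inequality~\cite[Proposition 5.16]{versh} gives
\begin{equation}\label{eq:bern}
|u^\top(\hS-\Sigma^*)v|\le C\tau\|u\|_2\|v\|_2
\end{equation}
with probability at least $1-2p^{-3}$. So with high probability,~\eqref{eq:bern} holds for all $u,v$ among the columns of $\bI$ and $T^*$. We work on this event, on which $\|\hS-\Sigma^*\|_{\max}\le C\tau$.

Define $A^*$ from $\Sigma^*$ as $A$ was defined from $\hS$. The Markov property gives $A^*A^{*\top}=K^*$. Each column of $A$ is a smooth function of a principal submatrix of order at most $d+1$, whose eigenvalues are bounded above and away from zero. Hence $\|A-A^*\|_{\max}\le C\tau$. Both matrices have bounded entries and at most $d+1$ nonzero entries in each row and column. It follows that $\|K-K^*\|_\op\le C\tau$. The bounds on $\|\tS-\Sigma^*\|_\op$, $\eta$ and $\|R\|_{\max}$ follow in turn.

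Write $L_T(Z)=TZ+ZT-TZT$, so that $\Delta'=L_T(\Delta)$. For fixed $r$, the symmetric matrices $T$ and $T^*$ have boundedly many nonzero entries in each row, and $\|T-T^*\|_\op=o(1)$. Hence $\|L_T(\Delta)-L_{T^*}(\Delta)\|_{\max}=o(\tau)$, which is eventually less than $q_0^r\tau$. Next, $\|L_{T^*}(\hS-\Sigma^*)\|_{\max}\le3Cq_0^r\tau$ by~\eqref{eq:bern}. Finally, $\|L_{T^*}(\tS-\Sigma^*)\|_\op\le3Cq_0^r\tau$. Adding these three bounds proves the last claim.
\end{proof}

Partial correlations are also smooth functions of principal submatrices. So on the same event, if $\din$ is fixed, there is a constant $C_\rho$ such that
\begin{equation}\label{eq:rho}
|\rho_{ij|S}(\hS)-\rho_{ij|S}(\Sigma^*)|\le C_\rho\tau\qquad\text{for all }i,j\text{ and }|S|\le\din.
\end{equation}

\begin{lemma}\label{lm:beta}
Suppose (A1) holds, and let $U$ be a fixed set of $u<n-d$ nodes. There is a random variable $V_U\ge0$ such that
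\[
\tfrac12\|R_U\|_F^2\le(1+u\|R\|_{\max})V_U,\qquad
\mathbb E\,e^{tV_U}\le\Big(1-\frac{2t}{n-d}\Big)^{-u^2/2}\quad\text{for }0\le t<\frac{n-d}2.
\]
\end{lemma}
\begin{proof}
Number the nodes in a topological order of $G^*$. The normalized residual $\xi_j=Xa_j/\sqrt n$ is a unit vector determined by $X_1,\dots,X_j$. We have $R_{jj}=0$, and $R_{ij}=\xi_i^\top\xi_j$ for $i\ne j$. Let $H_j$ be the orthogonal complement of the parent columns of $j$, which has dimension $n_j\ge n-d$. Given $X_1,\dots,X_{j-1}$, the vector $\xi_j$ is uniform on the unit sphere of $H_j$.

For $j\in U$, choose a $u$-dimensional subspace of $H_j$ that contains the projections onto $H_j$ of all $\xi_i$ with $i\in U$, $i<j$. Make this choice a measurable function of $X_1,\dots,X_{j-1}$. Let $\Pi_j$ be the projection onto the subspace, and put $v_j=\|\Pi_j\xi_j\|_2^2$ and $V_U=\sum_{j\in U}v_j$. Then
\[
\sum_{i\in U,\,i<j}R_{ij}^2=\sum_{i\in U,\,i<j}(\xi_i^\top\Pi_j\xi_j)^2\le\|\bI+R_U\|_\op\,v_j\le(1+u\|R\|_{\max})v_j.
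\]
Summing over $j$ gives the first inequality.

Given the past, $v_j$ has the law of $Z/(Z+Z')$, where $Z\sim\chi^2_u$ and $Z'\sim\chi^2_{n_j-u}$ are independent. This ratio is independent of $Z+Z'$, so it equals the conditional mean of $Z/n_j$ given the ratio. By Jensen's inequality, the conditional mean of $e^{tv_j}$ is at most $\mathbb E\,e^{tZ/n_j}=(1-2t/n_j)^{-u/2}$. Conditioning successively over $j\in U$ gives the second inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}\label{pf:sharp}
Fix $r\ge2$. Then $m$ and all $|U_j(S)|$ are bounded. By Lemma~\ref{lm:conc} and (A3), with high probability $\zeta=O(\dmax\tau)=o(1)$.

Let $t=(1-1/r)(n-d)/2$ and $V_{j,S}=V_{U_j(S)}$. By Lemma~\ref{lm:beta}, $\mathbb E\,e^{tV_{j,S}}$ is bounded uniformly in $(j,S)$. At most $2^dp^{x+1}$ pairs $(j,S)$ have $x_j(S)=x$. By Markov's inequality, with high probability
\[
\sum_{(j,S)\colon x_j(S)=x}e^{tV_{j,S}}\le p^{x+1}\log p,\qquad x=0,\dots,\din.
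\]
Let $\theta_r=(r+2)/(r-1)$, which exceeds $(1+1/r)/(1-1/r)$. Since $N\le n$, Lemmas~\ref{lm:conc} and~\ref{lm:beta} give, for large $n$,
\[
N\chi_j(S)/2\le\theta_r\,tV_{j,S}+C(1+r)q_0^{2r}\log p.
\]
Here $C$ does not depend on $r$, because $w$ does not. For nonnegative $y_i$, we have $\sum y_i^{\theta_r}\le(\sum y_i)^{\theta_r}$. As $r\to\infty$, $\theta_r\to1$ and $(1+r)q_0^{2r}\to0$. So for $r\ge r_0(\epsilon)$, with high probability
\[
\sum_{(j,S)\colon x_j(S)=x}e^{N\chi_j(S)/2}\le p^{x+1+\epsilon/2},\qquad x=0,\dots,\din.
\]

Write $h_j(S)=e^{N\chi_j(S)/2-\lambda x_j(S)}$. Since $c_2>1$, the exponent $x+1-c_2x$ decreases in $x$. Therefore
\begin{equation}\label{eq:h}
\sum_{(j,S)\colon x_j(S)\ge1}h_j(S)\le p^{2-c_2+\epsilon/2+o(1)},\qquad\sum_{(j,S)}h_j(S)\le p^{1+\epsilon/2+o(1)}.
\end{equation}
The bracket in~\eqref{eq:b} is at most $2e^{\lambda d}$, which proves the bound on $\max_j\mu_j$.

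Take $C_1>\max\{4C_\rho^2,\,8c_2(d+1)\}$. If $j\notin\weak$, then $\delta_j^*>2C_\rho\tau$, so~\eqref{eq:rho} gives $\hat\delta_j(S)\ge\delta_j^*/2$ for all $S$. Hence
\[
e^{\lambda d}\{1-\hat\delta_j(S)^2\}^{N/2}\le p^{c_2d-C_1/8+o(1)}\le p^{-c_2+o(1)}.
\]
Together with~\eqref{eq:h}, this gives $\sum_{j\notin\weak}\mu_j\le p^{2-c_2+\epsilon}$. \qed

\subsection{Proofs of Corollaries~\ref{co:sharp} and~\ref{co:alg}}\label{pf:cor}
\begin{proof}[Proof of Corollary~\ref{co:sharp}]
(i) Apply Theorem~\ref{th:sharp} with a positive $\epsilon'<\min(\epsilon,c_2-2)$, and use $M\le\exp(\sum_j\mu_j)$.

(ii) At least $p(p-1-d)/2$ pairs are nonadjacent in $G^*$. Join one of them by an edge that follows the ordering of $G^*$. Since $d<\din\le\dmax$, the resulting class lies in $\cC$, and different pairs give different classes. Adding an edge cannot increase $F_G(\hS)$. Hence $1/\pi_n(\cE^*)-1\ge p(p-1-d)e^{-\lambda}/2$.

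(iii) Apply Theorem~\ref{th:sharp} with $\epsilon'=(c_2-2)/2$, and take $t=p^{\epsilon'}$. The nodes outside $\weak$ contribute a factor of at most $e$ to $M(t)$. Each node of $\weak$ contributes at most $t^{C_2}$, for some integer constant $C_2$. With $k=C_2|\weak|+1$, we get $t^{-k}M(t)\le e/t\to0$.

(iv) Take $t=e$ and $k=3p^{2-c_2+\epsilon}$. Then $t^{-k}M(t)\le\exp\{(e-3)p^{2-c_2+\epsilon}\}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:alg}]
We generate candidates by the usual constraint-based rule~\cite{sgs,kalisch}. For each pair $i,j$, let $S_{ij}$ minimize $|\rho_{ij|S}(\hS)|$ over $|S|\le\din$, and let $s_{ij}$ be the minimum. Given a threshold, join the pairs whose $s_{ij}$ exceeds it. Declare an unshielded triple $i-k-j$ a v-structure if $k\notin S_{ij}$. As the threshold varies, this gives at most $\binom p2+1$ patterns.

For each pattern that defines a class in $\cC$, and each $r\le p$ with $\zeta<1$, compute $M$ from~\eqref{eq:b}. Return the class and envelope with the smallest $M$ if that value is below $2$. Otherwise decline. Part (i) follows from Theorems~\ref{th:env} and~\ref{th:cert}.

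For (ii), work on the event~\eqref{eq:rho}. Every triple that is visible for $G^*$ has $|\rho_{ij|S}(\hS)|>C_\rho\tau$. In particular, adjacent pairs have $s_{ij}>C_\rho\tau$. Two nonadjacent nodes are independent given the parents of the later one, so they have $s_{ij}\le C_\rho\tau$. For such a pair, $(i,j,S_{ij})$ is not visible, and so a common neighbor is a collider exactly when it is not in $S_{ij}$. The threshold $C_\rho\tau$ therefore yields $\cE^*$. By Corollary~\ref{co:sharp}(i), the smallest $M$ is below $2$ and at most $1+p^{2-c_2+\epsilon}$. Only one class can have mass above $1/2$, so the class returned is $\cE^*$.
\end{proof}

\section{Proofs for Section~\ref{sec:large}}
We use the following bound~\cite[Corollary 5.35]{versh}. The least singular value of an $n\times k$ standard Gaussian matrix is at least $\sqrt n-\sqrt k-s$ with probability at least $1-2e^{-s^2/2}$. Take $s=\sqrt n/10$. If $n\ge2p$, then with high probability $\lambda_{\min}(\hS)\ge\lambda_{\min}(\Sigma^*)/30$. If $\din\log p=o(n)$, a union bound shows that with high probability
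\begin{equation}\label{eq:re}
\min_{|S|\le\din+1}\lambda_{\min}(\hS_S)\ge\lambda_{\min}(\Sigma^*)/2.
\end{equation}

\subsection{Proof of Theorem~\ref{th:large}}\label{pf:large}
(i) We first show that $|\rho_{ij|S}(\tS)|\ge\delta_r$ for every visible triple. Let $L=[p]\setminus S$. Then $\tS_{ij|S}$ is the $(i,j)$ entry of
\[
K_L^{-1}=\vmin\sum_{l\ge0}(\bI-\vmin K_L)^l.
\]
The terms with $l\ge r$ have total operator norm at most $\vmin q^r/(1-q)=\vmax q^r$. Since $K$ has range $2$, the $(i,j)$ entries of the other terms depend on $S$ only through $S'=S\cap B_{2r}(j)$. Hence $|\tS_{ij|S}-\tS_{ij|S'}|\le2\vmax q^r$. The triple $(i,j,S')$ is also visible, and conditional variances are at most $\vmax$. This proves the claim.

Fix $\cE\in\cC$ and let $x=\sum_{j\in D}x_j(S_j)$. Applying~\eqref{eq:basic} to $\tS$, for which $E=0$, gives $\Phi(\tS)\ge\delta_r^2|J|$.

If $|W|\le\din+1$, then $\|\Delta_W\|_\op\le|W|\eta$. So $\hS_W\preceq(1+|W|\eta/\phi)\tS_W$, and the same holds with $\hS$ and $\tS$ exchanged. Conditional variances are monotone and homogeneous in the covariance matrix. Therefore
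\[
|\log\hS_{j|S}-\log\tS_{j|S}|\le(|S|+1)\eta/\phi\qquad\text{for }|S|\le\din.
\]
The sum of $|S|+1$ over the terms in Lemma~\ref{lm:struct}(iii) is at most
\[
x+2(d+1)|D|+4(d+1)|\partial D|\le4(d+1)^2(x+|J|),
\]
because $|\partial D|\le d|D|$ and $|D|\le x+|J|$. By Lemma~\ref{lm:struct}(ii) and~\eqref{eq:window},
\begin{align*}
\log\frac{\pi_n(\cE)}{\pi_n(\hE)}
&\le-\lambda x+\lambda d|J|-\frac N2\delta_r^2|J|+\frac{2(d+1)^2N\eta}\phi(x+|J|)\\
&\le-3(x+|J|)\log p.
\end{align*}
Since $x+|J|\ge\sum_{j\in D}\max\{x_j(S_j),1\}$, the weights form an envelope. Finally,
\[
\mu_j\le2^{d^2+d}\Big(p^{-3}+\sum_{l\ge1}p^{-2l}\Big)\le2^{d^2+d+1}p^{-2},
\]
and $\log M\le\sum_j\mu_j$.

(ii) Suppose $\min_j\delta_j^*\ge\delta_0>0$, and work on the event of Lemma~\ref{lm:conc}. Every visible triple has $|\Sigma^*_{ij|S}|\ge\delta_0/C_0$. The formula $\tS_{ij|S}=(K_L^{-1})_{ij}$ shows that $\tS_{ij|S}-\Sigma^*_{ij|S}=o(1)$ uniformly. Also $\vmax\le C_0+o(1)$, and $q\le q_0$ for large $n$. So a sufficiently large constant $r$ gives $\delta_r\ge\delta_0/(2C_0^2)$. The upper bound in~\eqref{eq:window} then holds if $C_3$ is large.

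If $\din^2\log p=o(n)$, then $(\din+1)\eta=o(1)$. If $n\ge2p$, then $\lambda_{\min}(\hS)\ge1/(30C_0)$ with high probability. In both cases $\phi_0$ is bounded away from zero. If only $\din\log p=o(n)$, then $\phi=1/(2C_0)$ is admissible with high probability, by~\eqref{eq:re}. In each case, the left side of~\eqref{eq:window} is $O(\log p+N\tau)=O(\sqrt{n\log p})$. \qed

\subsection{Proof of Theorem~\ref{th:hard}}\label{pf:hard}
(i) With high probability, $\|\hS-\bI\|_{\max}\le C\tau\le1$ and~\eqref{eq:re} holds. Let $j$ have a nonempty parent set $S$. Its coefficient vector $\beta=\hS_S^{-1}\hS_{Sj}$ satisfies $\|\beta\|_2^2\le4C^2\tau^2|S|$. So some $i\in S$ has $\beta_i^2\le4C^2\tau^2$, and
\[
\log\frac{\hS_{j|S\setminus\{i\}}}{\hS_{j|S}}\le\frac{\beta_i^2\,\hS_{i|S\setminus\{i\}}}{\hS_{j|S}}\le16C^2\tau^2.
\]
Deleting $i\to j$ therefore increases the log-posterior by at least $\lambda-8C^2\log p$. This is at least $3\log p$ if $C_4\ge8C^2+3$. By induction, the class of $G$ has posterior probability at most $p^{-3|G|}\pi_n(\cE_0)$. Summing over all edge sets gives $1/\pi_n(\cE_0)\le(1+p^{-3})^{p^2}\le e^{1/p}$.

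If $\din^2\log p=o(n)$, then $(\din+1)C\tau\le1/2$ for large $n$. The inequality $\|\hS-\bI\|_{\max}\le C\tau$ then implies that the left side of~\eqref{eq:re} is at least $1/2$. Checking these two inequalities takes polynomial time and certifies the conclusion for any data matrix.

(ii) Let $j$ lie in the support of $v$, and let $S$ be the rest of the support. Then $\hS_{j|S}\le v^\top\hS v/v_j^2$, and the right side has the law of $k\sigma^2\chi^2_n/n$. The variance of node $j$ is at least $1-1/k\ge1/2$. So with high probability,
\[
\hS_{j|S}/\hS_{jj}\le4k\sigma^2\le e^{-2\lambda k/N}.
\]
Consider the DAG whose only edges go from $S$ to $j$. Its class lies in $\cC$, and its log-posterior exceeds that of $\cE_0$ by at least $\lambda k-\lambda(k-1)\ge0$. Hence $\pi_n(\cE_0)\le1/2$, and the procedure must reject. \qed

\end{document}
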